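# Minimax Rates for Component Selection in Additive Quantile Regression Near a Level of Irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract**

In additive quantile regression, a covariate may matter at some quantile levels and not at others. We determine, up to constants, how large a component must be at level $\tau$ to be selected reliably when it vanishes at another level at distance $d\ge n^{-1/2}$. False selection must be controlled whenever the component vanishes at $\tau$. We assume additivity on an interval of levels, a fixed number of covariates with density bounded above and below, components of Hölder smoothness $r>1/2$, and a conditional density of smoothness $s\ge1$ that is bounded below at the quantiles. As $d$ decreases, the minimax threshold falls from $n^{-2r/(4r+1)}$ to $n^{-1/2}$ through up to three regimes. One rule, which uses the constants of the model class but not $d$, attains the threshold at all levels simultaneously, at a logarithmic cost. We show that this cost is unavoidable for $n^{-1/2+\eta}\le d\le n^{-\eta}$, for any fixed $\eta>0$.

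**Key words:** additive quantile regression, component selection, minimax lower bound, separation rate, familywise error.

## 1 Introduction

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X^1,\dots,X^p)\in[0,1]^p$. For the levels $u$ in a compact interval $\mathcal T\subset(0,1)$ of positive length, let the conditional quantiles of $Y$ be

$$Q_u(\mathbf x)=\mu_u+\sum_{k=1}^p m_{k,u}(x^k),\qquad \int_0^1m_{k,u}=0.\tag{1.1}$$

Component selection at level $\tau$ is the problem of finding $S(\tau)=\{k:m_{k,\tau}\ne0\}$.

Noh and Lee (2012) proved that a doubly penalized spline estimator finds $S(\tau)$ consistently at a fixed level, for components of smoothness $r>1/2$. Their argument retains a component whose $L_2$ norm is of larger order than $n^{-r/(2r+1)}$. Their main motivation is that $S(\tau)$ changes with $\tau$: in both their simulation and their data analysis, a covariate that is irrelevant at the median becomes relevant at a higher level. Components are continuous in the level, so they are arbitrarily small near such a change. We ask how far selection can be improved there.

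Selection in additive or partially linear additive quantile models has also been studied by Kato (2011) and Sherwood and Wang (2016). In linear models, Zheng et al. (2015) and Jacobson et al. (2026) select the covariates that are relevant somewhere in a set of levels. Volgushev et al. (2013) test significance nonparametrically. The classical $L_2$ separation rate for testing that a smooth function vanishes is $n^{-2r/(4r+1)}$ (Ingster and Suslina, 2003). Ai et al. (2026) obtain separation rates, sharp up to logarithms, for general restrictions at a fixed quantile level. To our knowledge, no earlier result describes how the threshold at one level depends on irrelevance at another.

The answer is given by the function

$$\rho_n(d,\nu)=\max\left[\sqrt{\frac{\nu}{n}},\ \min\left\{\Big(\frac{d\nu}{n^2}\Big)^{\frac r{4r+1}},\ d^{\,1-2\kappa}\Big(\frac{\nu}{n^2}\Big)^{\kappa}\right\}\right],\qquad \kappa=\frac{rs}{(4r+1)s+r+1}.\tag{1.2}$$

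Here $s\ge1$ is the smoothness of the conditional density, and the condition of Noh and Lee corresponds to $s=1$. We work with fixed $p$, under the boundedness and smoothness conditions (C1)–(C3) of Section 3. We show that the minimax selection threshold at distance $d\ge n^{-1/2}$ from a given level of irrelevance has order $\rho_n(d,1)$. If that level is unknown and false selections are controlled over all of $\mathcal T$, the order $\rho_n(d,\log n)$ is attainable. It is optimal for $n^{-1/2+\eta}\le d\le n^{-\eta}$.

The idea is as follows. If $m_{k,\tau'}=0$, then $m_{k,\tau}$ equals the increment $m_{k,\tau}-m_{k,\tau'}$. The coefficients of this increment can be estimated with variance $d/n$ instead of $1/n$. A nonzero increment does not prove relevance at $\tau$, since the component might vanish at $\tau$ and not at $\tau'$. It does, however, supply a direction in which to test. When the component is steep in the level, smoothness makes its slope persist beyond distance $d$. A longer increment then gives a better direction, and this produces the last term of (1.2).

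The first two terms of (1.2) have a counterpart in likelihood-free testing. There Gerber and Polyanskiy (2024), following Huang and Meyn (2012), found a product trade-off between the sizes of a real sample and a simulated sample. Formally inserting the sizes $n$ and $n/d$ in their result gives those two terms for $\nu=1$. In our problem both sources of information come from one sample, and the design density, the conditional density and the other components are unknown.

Section 2 describes the rule, Section 3 states the results, and Section 4 gives examples. Proofs are in the Appendix. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product under Lebesgue measure. For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, the Hölder norm is

$$\|g\|_{(\beta)}=\max_{j\le \ell}\|g^{(j)}\|_\infty+\sup_{x\neq y}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^{\beta-\ell}}.$$

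## 2 Description of the Selection Rule

Let $\mathcal A_q$ be the space of additive functions whose components are piecewise polynomials of degree less than $\lceil r\rceil$ on $q$ equal cells. For a variable $V$ observed on a block of the sample, $\hat P_qV$ denotes its least squares fit in $\mathcal A_q$. We set the fit to zero if it is not unique.

### 2.1 An estimator without component selection

The estimator uses seven disjoint blocks of $\lfloor n/14\rfloor$ observations. On the first block, let $\tilde Q_u$ minimize the empirical check loss at level $u$ over a minimal $n^{-1/4}$-net, in the supremum norm, of the additive functions allowed by (C3) below.

Given estimators $\tilde Q_u$, $u\in\mathcal T$, and a small number $\delta>0$, choose $u^+\in\mathcal T$ with $|u^+-u|=\sqrt\delta$ and put

$$\tilde G_u=\frac{\tilde Q_{u^+}-\tilde Q_u}{u^+-u},\qquad V_u=\tilde Q_u(\mathbf X)+\tilde G_u(\mathbf X)\big[u-1\{Y\le\tilde Q_u(\mathbf X)\}\big].\tag{2.1}$$

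Let $\delta_j=\max\{n^{-(3/2)^j/16},n^{-1/4}\}$ and $q_0=\lceil n^{1/(4r)}\rceil$. For $j=0,1,2,3$ in turn, form (2.1) with $\delta=\delta_j$ and replace $\tilde Q_u$ by $\hat P_{q_0}V_u$, computed on a new block. From now on $\tilde Q_u$ is the result of these four Newton steps, and $\tilde G_u,V_u$ are formed with $\delta_4=n^{-1/4}$.

For a bandwidth $h\in[n^{-1/4},1]$, let $q'=\lceil h^{-3/(2r)}\rceil$ and $q=\lceil h^{-2/r}\rceil$. Compute $\bar Q_u=\hat P_{q'}V_u$ on the sixth block. On the seventh block compute $\hat Q_u=\hat P_qW_u$, where

$$W_u=V_u+\{1-\tilde G_u(\mathbf X)I_u\}(\bar Q_u-\tilde Q_u)(\mathbf X),\qquad I_u=\frac{1\{|Y-\tilde Q_u(\mathbf X)|\le h\}}{2h}.$$

Let $\hat m_{k,u}$ be the centered $k$th component of $\hat Q_u$. The use of undersmoothed fits from separate blocks to reduce bias follows Newey and Robins (2018).

### 2.2 The rule with component selection

To cover covariates that are relevant at every level, we add a fictitious level $*$, with $m_{k,*}=\hat m_{k,*}=0$ and $|u-*|=1$.

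Fix $k$, a level $\tau\in\mathcal T$, a reference level $\tau'\in\mathcal T\cup\{*\}$ and a number $1\le\nu\le2\log n$. Suppose that $d=|\tau-\tau'|\ge\sqrt{\nu/n}$. With $\rho=\rho_n(d,\nu)$, define

$$t=\max\{d,(\rho/d)^{1/s}\},\qquad a=\rho t/d,\qquad q=\lceil a^{-1/r}\rceil.\tag{2.2}$$

Choose nodes and weights as follows.

- If $t=d$, let $J=1$, $u_1=\tau'$ and $w_1=1$.
- If $t>d$, let $J=\lceil s\rceil$ and $u_j=\tau\pm jt|\mathcal T|/(2J)$ for $0\le j\le J$, with one sign chosen so that all nodes lie in $\mathcal T$. Let $w_j=\prod_{i\ne j}(\tau'-u_i)/(u_j-u_i)$.

Using $h=\sqrt a$, compute from the first half of the sample

$$\hat\Gamma=\sum_{j=1}^Jw_j(\hat m_{k,\tau}-\hat m_{k,u_j}),\qquad \hat g=\hat\Gamma/\|\hat\Gamma\|,$$

with $\hat g=0$ if $\hat\Gamma=0$. From the second half compute $N=\lceil8\nu\rceil$ independent copies $\hat m^{(l)}_{k,\tau}$ of the estimator in Section 2.1, with $n$ replaced by $n/N$ and with $h=(n/N)^{-1/4}$. The test for the pair $(\tau,\tau')$ selects $k$ if

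$$\operatorname{median}_{l\le N}\ \langle\hat m^{(l)}_{k,\tau},\hat g\rangle>K_0\sqrt{\nu/n},\tag{2.3}$$

where $K_0$ is a large constant depending on the model class.

For simultaneous selection take $\nu=2\log n$. Let $\mathcal G\subset\mathcal T$ be a grid of $O(\sqrt n)$ points such that each $\tau\in\mathcal T$ has a grid point $[\tau]$ within distance $n^{-1/2}$. We put $k\in\hat S(\tau)$ if the test for $([\tau],\tau')$ selects $k$ for some $\tau'\in\mathcal G\cup\{*\}$ with $|[\tau]-\tau'|\ge\sqrt{\nu/n}$.

## 3 Asymptotic Properties

Fix $p$, $\mathcal T$, $r>1/2$, $s\ge1$ and $0<b<B$. Let $\mathcal P$ be the class of laws that satisfy the following conditions.

**(C1)** $\mathbf X$ has a density on $[0,1]^p$ with values in $[b,B]$.

**(C2)** The conditional density of $Y$ satisfies $\|f(\cdot|\mathbf x)\|_{(s)}\le B$ and $f(Q_u(\mathbf x)|\mathbf x)\ge b$ for all $\mathbf x$ and all $u\in\mathcal T$.

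**(C3)** For all $u\in\mathcal T$, (1.1) holds with $|\mu_u|\le B$ and $\|m_{k,u}\|_{(r)}\le B$.

Let $P_\circ$ be the law under which $\mathbf X$ is uniform and $Y$ is an independent standard normal variable, with distribution function $\Phi$. We take $b$ small enough and $B$ large enough that $P_\circ$ satisfies all these inequalities strictly.

Compared with Noh and Lee (2012), we assume additivity on an interval of levels and bound the design density from above. We require the lower bound on the conditional density only at the quantiles. Constants below may depend on $p,\mathcal T,r,s,b,B$, and on $\alpha,\eta$ where these appear. They do not depend on the law, the levels or $d$.

**Theorem 3.1** *Let $0<\alpha<1/2$. There are $c,K,n_0>0$ such that the following holds for $n\ge n_0$, every $k$, and all $\tau,\tau'\in\mathcal T$ with $d=|\tau-\tau'|\ge n^{-1/2}$. Call a test valid if it selects $k$ with probability at most $\alpha$ under every $P\in\mathcal P$ with $m_{k,\tau}=0$.*

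*(i) Some valid test selects $k$ with probability at least $1-\alpha$ under every $P\in\mathcal P$ with $m_{k,\tau'}=0$ and $\|m_{k,\tau}\|\ge K\rho_n(d,1)$.*

*(ii) For every valid test there is a $P\in\mathcal P$ with $m_{k,\tau'}=0$ and $\|m_{k,\tau}\|\ge c\rho_n(d,1)$ under which $k$ is selected with probability at most $2\alpha$.*

Part (i) also holds for $\tau'=*$. Together with part (ii) for a fixed $d$, this shows that the threshold without any reference level has order $n^{-2r/(4r+1)}$. The laws used in part (ii) have a uniform design and only one nonzero component. Knowing the design density or the other components therefore cannot improve the rate.

For the main theorem, let $d_k(\tau)$ be the distance from $\tau$ to the set $\{u\in\mathcal T:m_{k,u}=0\}$, with $d_k(\tau)=1$ if this set is empty.

**Theorem 3.2** *(i) There are $C,K>0$ such that, for all large $n$ and every $P\in\mathcal P$, with probability at least $1-C/n$,*

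$$\big\{k:\|m_{k,\tau}\|\ge K\rho_n(d_k(\tau),\log n)\big\}\subset\hat S(\tau)\subset S(\tau)\quad\text{for all }\tau\in\mathcal T.$$

*(ii) Let $0<\alpha<1/2$ and $0<\eta<1/4$. There is $c>0$ such that the following holds for all large $n$, every $k$, and every $d\in[n^{-1/2+\eta},n^{-\eta}]$. Let $\check S$ be any rule with*

$$\inf_{P\in\mathcal P}P\{\check S(\tau)\subset S(\tau)\text{ for all }\tau\in\mathcal T\}\ge1-\alpha.$$

*Then there are $P\in\mathcal P$ and $\tau\in\mathcal T$ with $d_k(\tau)=d$, $\|m_{k,\tau}\|\ge c\rho_n(d,\log n)$ and $P\{k\in\check S(\tau)\}\le2\alpha$.*

Note that $\rho_n(1,\log n)=o(n^{-r/(2r+1)})$. Hence any estimator with $L_2$ rate $n^{-r/(2r+1)}$ keeps that rate when its components outside $\hat S(\tau)$ are set to zero.

The last result shows that the quantile scores at level $\tau$ alone do not suffice, even when the null quantile is given.

**Proposition 3.3** *Let $\tau,\tau'\in\mathcal T$ depend on $n$, with $d=|\tau-\tau'|\to0$ and $\sqrt n\,d\to\infty$, and fix any $K>0$. Consider tests that use only $(\mathbf X_i,1\{Y_i\le\Phi^{-1}(\tau)\})_{i\le n}$. For every such sequence of tests and all large $n$, there are $P_n\in\mathcal P$ with $m_{k,\tau'}=0$ and $\|m_{k,\tau}\|\ge K\rho_n(d,1)$ such that*

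$$P_n(k\text{ is selected})\le P_\circ(k\text{ is selected})+o(1).$$

## 4 Examples

### 4.1 The regimes

For $r=s=1$, the threshold of Theorem 3.1 is as follows.

| Distance $d$ | $\rho_n(d,1)$ |
|---|---|
| $n^{-2/9}\le d\le1$ | $d^{1/5}n^{-2/5}$ |
| $n^{-3/10}\le d\le n^{-2/9}$ | $d^{5/7}n^{-2/7}$ |
| $n^{-1/2}\le d\le n^{-3/10}$ | $n^{-1/2}$ |

For $s=1$, all three regimes occur exactly when $r<2$. For $s=1$ and $r\ge2$, the middle regime disappears, and the threshold is parametric as soon as $d\le n^{-1/(2r)}$.

### 4.2 Two ways for relevance to change

Suppose that $X^k$ affects only the scale of a normal error. This is the case in the simulation of Noh and Lee (2012), except that we keep the scale bounded away from zero. Then $\|m_{k,\tau}\|$ has order $|\tau-1/2|$. By Theorem 3.2, with probability tending to one, the decision about $X^k$ is correct at the median and at every level with $|\tau-1/2|\ge C\sqrt{\log n/n}$.

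Suppose instead that $m_{k,\tau}=0$ for $\tau\le\tau_0$ and that $\|m_{k,\tau}\|\ge c(\tau-\tau_0)^2$ for $\tau>\tau_0$. Then, with probability tending to one, the decision is correct for all $\tau\le\tau_0$ and whenever

$$\tau-\tau_0\ge C\max\{(\log n/n)^{1/4},\ (\log n/n^2)^{r/(7r+2)}\}.$$

For $r=2$, the unresolved interval has length of order at most $(\log n/n)^{1/4}$. A threshold at the classical testing rate would guarantee only $n^{-2/9}$, and a threshold at the estimation rate only $n^{-1/5}$.

## 5 Conclusion

Under (C1)–(C3), the minimax selection threshold depends on the distance to a level at which the covariate is irrelevant. It can be as small as $n^{-1/2}$, although the component is nonparametric. Our rule is designed to establish the rates: it splits the sample repeatedly and uses the constants of the class. We have not treated growing $p$, and we do not claim that the logarithm is necessary outside the range of Theorem 3.2(ii).

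## Appendix

Throughout, $n$ is large, and "with high probability" means with probability at least $1-Cn^{-2}$, uniformly over laws and levels.

By (C2), $\partial_uQ_u=1/f_u$, where $f_u(\mathbf x)=f(Q_u(\mathbf x)|\mathbf x)$. Repeated differentiation shows that $u\mapsto Q_u(\mathbf x)$ has a uniformly bounded Hölder norm of order $s+1$ on $\mathcal T$. Taking a centered component is an orthogonal projection in $L_2$, so

$$\|m_{k,u}-m_{k,u'}\|\le|u-u'|/b\qquad(u,u'\in\mathcal T).\tag{A.1}$$

We use the following form of Talagrand's inequality. Let $\xi_i$ be independent centered vectors in a Euclidean space of dimension $D$. Suppose that $\|\xi_i\|\le H$ and that $\sum_iE\langle\xi_i,g\rangle^2\le\sigma^2$ for all unit vectors $g$. Then

$$P\Big\{\Big\|\sum_i\xi_i\Big\|>C\big(\sigma\sqrt{D+\nu}+H\nu\big)\Big\}\le e^{-\nu}.\tag{A.2}$$

This follows from Theorem 1.1 of Klein and Rio (2005) and the bound $E\|\sum_i\xi_i\|\le\sigma\sqrt D$.

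We first prove six lemmas.

**Lemma A.1** *Let $\nu\ge1$, $\sqrt{\nu/n}\le d\le1$ and $\rho=\rho_n(d,\nu)$. Define $t,a,q$ by (2.2), and put $\Lambda=n^2\rho^2a^2/(tq)=n^2\rho^4t/(d^2q)$. Then*

$$\rho\le d,\qquad \rho\le a\le t^{s+1}\le1,\qquad a\ge n^{-4r/(7r+2)},$$

$$\nu/2\le\min(n\rho^2,\Lambda)\le\nu,\qquad n^2\rho^4/q\le\nu^2/q+\nu d.$$

*Proof.* From (1.2),

$$\rho/d\le\max\big\{\sqrt{\nu/n}/d,\ (\nu/(n^2d^2))^\kappa\big\}\le1.\tag{A.3}$$

The bounds $\rho\le a\le t^{s+1}\le1$ then follow from (2.2).

Let $\Lambda_0=n^2\rho^2a^{2+1/r}/t$, so that $\Lambda_0/2\le\Lambda\le\Lambda_0$. Substitution gives

$$\Lambda_0=\max\{n^2\rho^{4+1/r}/d,\ n^2d^2(\rho/d)^{1/\kappa}\}.$$

As a function of $\rho$, this is increasing, and it equals $\nu$ at the inner minimum in (1.2). Hence $\min(n\rho^2,\Lambda_0)=\nu$.

If $n\rho^2=\nu$, then $n^2\rho^4/q=\nu^2/q$. Otherwise $n^2\rho^4/q=\Lambda d^2/t\le\nu d$. Finally, $\rho\le a$ and $t\ge\sqrt a$ give $1\le\Lambda_0\le n^2a^{7/2+1/r}$, which is the lower bound on $a$. □

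We next record some facts about least squares. Let $\boldsymbol\Pi$ be an orthonormal basis of $\mathcal A_q$. Since $\|g\|_\infty\le C\sqrt q\|g\|$ on $\mathcal A_q$, we have $|\boldsymbol\Pi(\mathbf x)|^2\le Cq$. The population Gram matrix has eigenvalues in $[b,B]$.

All our fits have $q\le2n^{1/(2r)}$, and $1/(2r)<1$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the empirical Gram matrix $\hat\Sigma$ of a block has eigenvalues in $[b/2,2B]$, except with probability $Cqe^{-cn/q}$. We then call the block *regular*.

On a regular block of size $n_1=\lfloor n/14\rfloor$ we have $\hat P_qV=\sum_iV_ie_i$, where $e_i=n_1^{-1}\boldsymbol\Pi(\cdot)^\top\hat\Sigma^{-1}\boldsymbol\Pi(\mathbf X_i)$. Writing $\|\cdot\|_n$ for the empirical norm on the block,

$$\|\hat P_qV\|\le C\|V\|_n,\qquad\|e_i\|\le C\sqrt q/n,\qquad\sum_i\langle e_i,g\rangle^2\le C\|g\|^2/n.\tag{A.4}$$

Also $\|g\|_n\le C\|g\|$ on $\mathcal A_q$. By Taylor's theorem, $Q_u$ is within $Cq^{-r}$ of $\mathcal A_q$ in the supremum norm.

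**Lemma A.2** *Let $q\le2n^{1/(2r)}$ and $|V|\le C$. Suppose that $\|E(V|\mathbf X=\cdot)-g\|_\infty\le\beta$ for some $g\in\mathcal A_q$. Then, with high probability,*

$$\|\hat P_qV-g\|_\infty\le C\big\{\beta+(1+\beta\sqrt q)\sqrt{q\log n/n}\big\}.$$

*Proof.* Let $\Delta=E(V|\mathbf X=\cdot)-g$. Let $z=z_0+\sum_kz_k$, with centered $z_k$, be the projection of $\Delta$ onto $\mathcal A_q$ in $L_2(P_{\mathbf X})$. By (C1), $|z_0|+\sum_k\|z_k\|\le C\beta$.

For a cell $I$, the function $z_k(x^k)1_I(x^k)$ lies in $\mathcal A_q$, so it is orthogonal to $\Delta-z$ in $L_2(P_{\mathbf X})$. Hence

$$b\int_Iz_k^2\le B\Big(\beta+|z_0|+\sum_{j\ne k}\|z_j\|\Big)\int_I|z_k|.$$

Equivalence of norms for polynomials of fixed degree gives $\|z\|_\infty\le C\beta$.

On a regular block,

$$\hat P_qV-g=z+\hat P_q(\Delta-z)+\hat P_q\{V-E(V|\mathbf X)\}.$$

The vectors $\boldsymbol\Pi(\mathbf X_i)(\Delta-z)(\mathbf X_i)$ are centered. By (A.2), their average has norm at most $C\beta\sqrt{q\log n/n}$ with high probability. The second term therefore has supremum norm at most $C\beta q\sqrt{\log n/n}$.

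For the third term, condition on the covariates. At a fixed point, (A.2) applies with $D=1$ and with $\sigma^2,H\le Cq/n$. The supremum norm on $\mathcal A_q$ is at most a constant times the maximum over a product grid with $\lceil r\rceil$ equally spaced points inside each cell. A union bound over these $Cq^p$ points gives the bound $C\sqrt{q\log n/n}$. □

**Lemma A.3** *Fix $k$, a level $u\in\mathcal T$, and $g\in L_2[0,1]$ with $\|g\|\le1$.*

*(i) For $h=n^{-1/4}$, we have $|\langle\hat m_{k,u}-m_{k,u},g\rangle|\le Cn^{-1/2}$ with probability at least $3/4$.*

*(ii) Let $\max\{n^{-1/4},n^{-2r/(7r+2)}\}\le h\le t\le1$ and $1\le\nu\le2\log n$. Let $u'\in\mathcal T\cup\{*\}$ satisfy $|u-u'|\le t$, and put $\mathcal E=(\hat m_{k,u}-\hat m_{k,u'})-(m_{k,u}-m_{k,u'})$. With probability at least $1-Ce^{-\nu}$,*

$$|\langle\mathcal E,g\rangle|\le C\big(h^2+\sqrt{t\nu/n}\big),\qquad\|\mathcal E\|\le C\big(h^2+\sqrt{t(q+\nu)/n}\big).$$

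*Proof.* **The pilot estimator.** A Hölder ball of order $r$ has metric entropy $O(\delta^{-1/r})$ at radius $\delta$ in the supremum norm. The logarithm of the size of the first net is thus at most $C\sqrt n$. Differences of check losses are bounded, so by Hoeffding's inequality the first estimator has excess risk at most $Cn^{-1/4}$ with high probability.

By (C2), the conditional density is at least $b/2$ in a fixed neighborhood of $Q_u$. Since the candidates are bounded, the excess risk is at least $c\|\tilde Q_u-Q_u\|^2$. A univariate function $z$ with bounded Hölder norm of order $1/2$ satisfies $\|z\|_\infty\le C\|z\|^{1/2}$. Applying this to each component gives $\|\tilde Q_u-Q_u\|_\infty\le Cn^{-1/16}=C\delta_0$.

Suppose that the errors at $u$ and $u^+$ are at most $C\delta$. Then $\|\tilde G_u-1/f_u\|_\infty\le C\sqrt\delta$, and Taylor expansion gives

$$E(V_u|\mathbf X)-Q_u=(1-\tilde G_uf_u)(\tilde Q_u-Q_u)+O(\delta^2)=O(\delta^{3/2}).\tag{A.5}$$

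Here and below, earlier blocks are held fixed and the remainders are uniform in $\mathbf X$. Since $r>1/2$, we have $q_0\log n\le\sqrt n$. Lemma A.2 then bounds the next error by $C(\delta^{3/2}+n^{-1/4})$. Each final estimator involves a bounded number of levels. Consequently, with high probability,

$$\|\tilde Q_u-Q_u\|_\infty\le Ch,\qquad\|\tilde G_u-1/f_u\|_\infty\le C\sqrt h.\tag{A.6}$$

In particular, (A.5) holds with $h$ in place of $\delta$. Because $h^{3/2}\sqrt{q'}\le C$, Lemma A.2 also gives, with high probability,

$$\|\bar Q_u-\tilde Q_u\|_\infty\le C\big(h+\sqrt{q'\log n/n}\big).\tag{A.7}$$

**Decomposition.** Condition on the first five blocks and on the covariates of the last two. We may assume (A.6), that block six is regular for $q'$, and that block seven is regular for both $q$ and $q'$.

Put $\gamma=1-\tilde G_uE(I_u|\mathbf X)$. Since $E(I_u|\mathbf X)=f_u+O(h)$, we have $\|\gamma\|_\infty\le C\sqrt h$. By (A.5),

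$$E(W_u|\mathbf X)-Q_u=\gamma(\bar Q_u-Q_u)+O(h^2).$$

Let $Z_0=\hat P_{q'}\{V_u-E(V_u|\mathbf X)\}$, computed on block six. By (A.4) and (A.5), $\bar Q_u-Q_u-Z_0$ is the sum of a function bounded by $Ch^{3/2}$ and an element of $\mathcal A_{q'}$ with norm at most $Ch^{3/2}$. Its empirical norm on block seven is therefore at most $Ch^{3/2}$. It follows that

$$\|\hat Q_u-Q_u-Z_1-Z_2\|\le Ch^2,\qquad Z_1=\hat P_q(\gamma Z_0),\quad Z_2=\hat P_q\{W_u-E(W_u|\mathbf X)\}.$$

The map $z\mapsto\hat P_q(\gamma z)$ from $\mathcal A_{q'}$ to $\mathcal A_q$ has norm at most $C\sqrt h$ and does not depend on the responses in block six. Thus $Z_1$ is a sum as in (A.2), with $\sigma^2\le Ch/n$ and $H\le C\sqrt q/n$.

To study $Z_2$, condition also on the responses in block six and assume (A.7). Since $E(I_u^2|\mathbf X)\le C/h$,

$$\operatorname{Var}(W_u-V_u|\mathbf X)\le C\{h+q'\log n/(nh)\}.\tag{A.8}$$

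**Part (i).** Here $q'\le2n^{3/(8r)}$, so (A.8) is bounded. By (A.4), the conditional second moments of $\langle Z_1,g\rangle$ and $\langle Z_2,g\rangle$ are at most $C/n$. Chebyshev's inequality proves the claim.

**Part (ii).** Here $q'/h^2\le2n^{(4r+3)/(7r+2)}$ and $q/h\le2n^{(2r+4)/(7r+2)}$. Both exponents are less than one. Hence (A.7) and (A.8) are $O(h)$, the variable $W_u$ is bounded, and $\sqrt q\,\nu/n\le C\sqrt{t\nu/n}$.

Let $u'\in\mathcal T$. By (A.6), the indicators in $V_u$ and $V_{u'}$ differ with conditional probability at most $Ct$, and $\|\tilde G_u-\tilde G_{u'}\|_\infty^2\le Ct$. Together with (A.8), this gives $\operatorname{Var}(W_u-W_{u'}|\mathbf X)\le Ct$. For $u'=*$ the same bound holds with $W_*=0$, because $t=1$.

Now apply (A.2) to each of the terms $Z_1$ and to the difference of the terms $Z_2$. Use $D=1$ for the inner product and $D\le Cq$ for the norm. □

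**Lemma A.4** *There are constants $K_0,K_1$ for which the test (2.3) has the following properties.*

*(i) If $\|m_{k,\tau}\|\le n^{-1/2}/b$, it selects $k$ with probability at most $e^{-\nu}$.*

*(ii) If $\|m_{k,\tau'}\|\le n^{-1/2}/b$ and $\|m_{k,\tau}\|\ge K_1\rho_n(d,\nu)$, it selects $k$ with probability at least $1-Ce^{-\nu}$.*

*Proof.* Write $m=m_{k,\tau}$ and condition on $\hat g$. By Lemma A.3(i) and Hoeffding's inequality, the median in (2.3) is within $C\sqrt{\nu/n}$ of $\langle m,\hat g\rangle$, except with probability $e^{-N/8}\le e^{-\nu}$. This proves (i) for large $K_0$.

For (ii), let $\Gamma=\sum_{j\ge1}w_j(m-m_{k,u_j})$. We have $|w_j|\le Cd/t$ for $j\ge1$. If $t=d$, then $\Gamma=m-m_{k,\tau'}$. If $t>d$, expand $u\mapsto Q_u(\mathbf x)$ about $\tau$ to degree $J$. Lagrange interpolation reproduces the Taylor polynomial, and the remainder vanishes at $u_0=\tau$. Hence

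$$\|\Gamma-(m-m_{k,\tau'})\|\le C\{d^{s+1}+(d/t)t^{s+1}\}\le C\rho.$$

In both cases $\|\Gamma-m\|\le C\rho$.

By Lemma A.1, Lemma A.3(ii) applies with $h=\sqrt a$. Moreover, $(d/t)h^2=\rho$ and $(d/t)\sqrt{t\nu/n}\le\rho$. The bound $\Lambda\ge\nu/2$ gives $(d/t)\sqrt{tq/n}\le C\rho^2\sqrt{n/\nu}$. So, with probability at least $1-Ce^{-\nu}$,

$$\langle m,\hat\Gamma\rangle\ge\|m\|^2-C\rho\|m\|,\qquad\|\hat\Gamma\|\le\|m\|+C\rho+C\rho^2\sqrt{n/\nu}.$$

For large $K_1$ these inequalities imply

$$\langle m,\hat g\rangle\ge c\min\big\{\|m\|,\ (\|m\|/\rho)^2\sqrt{\nu/n}\big\}\ge cK_1\sqrt{\nu/n}.$$

Taking $K_1$ large relative to $K_0$ proves (ii). □

We now construct the laws for the lower bounds. We use random signs on small cells, as in Ingster and Suslina (2003), but the signs are present under the null hypothesis as well. Fix the following functions.

- $\varphi\in C_c^\infty(0,1/2)$ is nonzero, with $|\varphi|\le1$.
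- $\zeta\in C_c^\infty(-2,2)$ satisfies $\zeta(y)=y$ on $[-1,1]$.
- $\chi_0,\chi\in C_c^\infty(0,1)$ satisfy $\chi_0=1$ on $\mathcal T$, and $\chi=1$ on a compact interval $\mathcal K\subset(0,1)$ that contains the support of $\chi_0$.

Let $0<\rho\le d\le1$ and define $t,a,q$ by (2.2). Take levels $\tau_1,\dots,\tau_M$ at least $4t$ apart, with $\tau_j,\tau_j-d\in\mathcal T$. To put the zero at $\tau_j+d$ instead, replace $\zeta$ by $-\zeta$.

Let $\varphi_i(x)=\varphi(qx-i+1)$ and $\zeta_j(v)=\chi_0(v)\zeta((v-\tau_j)/t)$. For $\epsilon>0$ and $\omega\in\{-1,1\}^{q\times M}$, put

$$\psi_{i,0}=\epsilon a\sum_{l=1}^M\omega_{il}\zeta_l,\qquad\psi_{i,j}=\psi_{i,0}+\epsilon\rho\,\omega_{ij}\chi\quad(1\le j\le M).$$

Under $P_{j,\omega}$, $0\le j\le M$, let $\mathbf X$ be uniform and let

$$P_{j,\omega}(Y\le y|\mathbf X=\mathbf x)=\Phi(y)+\sum_{i=1}^q\varphi_i(x^k)\psi_{i,j}(\Phi(y)).\tag{A.9}$$

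**Lemma A.5** *For all $\epsilon$ below a fixed constant, the laws (A.9) belong to $\mathcal P$. Under $P_{0,\omega}$, we have $m_{k,\tau_j}=0$ for every $j$. Under $P_{j,\omega}$ with $j\ge1$, we have $m_{k,\tau_j-d}=0$, $d_k(\tau_j)=d$ and $\|m_{k,\tau_j}\|\ge c\epsilon\rho$.*

*Proof.* We use an elementary fact: if $w\le1$ and $\|g^{(l)}\|_\infty\le Aw^{-l}$ for $l\le\lceil\beta\rceil$, then $\|g\|_{(\beta)}\le3Aw^{-\beta}$.

Each $\psi=\psi_{i,j}$ satisfies $\|\psi^{(l)}\|_\infty\le C_l\epsilon at^{-l}$. Since $a\le t^{s+1}$, (A.9) is a distribution function for small $\epsilon$. Its density differs from the normal density by at most $C\epsilon$ in the norm $\|\cdot\|_{(s)}$.

The quantiles depend only on $x^k$, so they are additive. On cell $i$ write $\xi=qx^k-i+1$ and $\Phi(Q_u)=u+\epsilon az(\xi)$. Then

$$z+\varphi(\xi)\bar\psi(z)=0,\qquad\bar\psi(z)=\psi(u+\epsilon az)/(\epsilon a).$$

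Here $\|\bar\psi^{(l)}\|_\infty\le C_l\epsilon^l$, so the derivative of the left side in $z$ lies in $[1/2,3/2]$. By the implicit function theorem, $z(\xi)$ has uniformly bounded derivatives of each order. Also, $|z(\xi)|$ lies between two constant multiples of $|\varphi(\xi)\bar\psi(0)|$.

Thus $R_u=Q_u-\Phi^{-1}(u)$ is smooth on $[0,1]$, with $\|R_u^{(l)}\|_\infty\le C_l\epsilon aq^l$. Hence $\|R_u\|_{(r)}\le C\epsilon$. As $P_\circ$ satisfies (C1)–(C3) strictly, the laws belong to $\mathcal P$.

The function $R_u$ vanishes on half of $[0,1]$, so centering retains at least half of its squared norm. Therefore $\|m_{k,u}\|^2$ lies between two constant multiples of $q^{-1}\sum_i\psi_{i,j}(u)^2$. The remaining claims follow from $\psi_{i,0}(\tau_j)=0$ and

$$\psi_{i,j}(u)=\epsilon\rho\,\omega_{ij}(u-\tau_j+d)/d\qquad(u\in\mathcal T,\ |u-\tau_j|\le t).\qquad\square$$

**Lemma A.6** *Let $\rho=\rho_n(d,\nu)$ as in Lemma A.1, and let $\epsilon$ be as in Lemma A.5. Let $\bar P_j$ be the average of $P_{j,\omega}^{\otimes n}$ over $\omega$. The total variation distance between $\bar P_0$ and $M^{-1}\sum_{j\ge1}\bar P_j$ is at most*

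$$C\sqrt\epsilon+\Big[\exp\{C\epsilon^4(\nu^2/q+\nu d)\}\Big(1+\frac{e^{\epsilon\nu}-1}M\Big)-1\Big]^{1/2}.$$

*Proof.* Let $U=\Phi(Y)$. Under $P_{j,\omega}$, the pair $(\mathbf X,U)$ has density $1+\sum_i\varphi_i(x^k)\psi_{i,j}'(v)$ on the unit cube. Call an observation *inner* if $U\in\mathcal K$, and *outer* otherwise. An observation is inner with probability $|\mathcal K|$ under all the laws.

Give $\omega$ the uniform prior. Let $\mathcal F$ be generated by the indices and values of the inner observations. Since $\chi'=0$ on $\mathcal K$, the joint law of $\omega$ and these data does not depend on $j$. The number $n'$ of outer observations is independent of $\omega$.

**The posterior.** The functions $\varphi_i\zeta_j'$ have disjoint supports, so the signs are independent given $\mathcal F$. Let $\pi_{ij}=E(\omega_{ij}|\mathcal F)$. By Pinsker's inequality, $E\pi_{ij}^2$ is at most twice the mutual information between $\omega_{ij}$ and the inner data.

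This information is at most the largest Kullback–Leibler divergence between two laws $P_{0,\omega}^{\otimes n}$ that differ only in that sign. The densities are at least $1/2$, and $\int\varphi_i^2\int\zeta_j'^2\le C/(qt)$. Therefore

$$E\pi_{ij}^2\le C\min\{1,na^2/(tq)\}.\tag{A.10}$$

**The likelihood ratios.** Given $\mathcal F$, the outer observations are independent and uniform under $\bar P_0$. The ratio $L_j=d\bar P_j/d\bar P_0$ is the average, over the law of $\omega$ given $\mathcal F$, of

$$\prod_{\text{outer }l}\Big\{1+\epsilon\rho\sum_i\omega_{ij}\varphi_i(X_l^k)\chi'(U_l)\Big\}.$$

Let $\omega,\omega'$ be two independent draws from this posterior, and take expectations under $\bar P_0$. The function $\chi'$ integrates to zero outside $\mathcal K$. Hence, with $\lambda_0=C_0\epsilon^2\rho^2/q$ for a fixed constant $C_0$,

$$E(L_jL_l|\mathcal F)=E\Big[\Big(1+\lambda_0\sum_i\omega_{ij}\omega'_{il}\Big)^{n'}\Big|\mathcal F\Big]\le E\Big[\exp\Big(n'\lambda_0\sum_i\omega_{ij}\omega'_{il}\Big)\Big|\mathcal F\Big].$$

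Put $\lambda=n\lambda_0$. If $j\ne l$, posterior independence lets us replace $\omega'_{il}$ by $\omega_{il}$. Averaging over $\mathcal F$ then gives

$$EL_jL_l\le(\cosh\lambda)^q\le e^{q\lambda^2/2}.$$

If $j=l$, we get

$$E(L_j^2|\mathcal F)\le\prod_i(\cosh\lambda+\pi_{ij}^2\sinh\lambda)\le\exp\Big(q\lambda^2/2+\lambda\sum_i\pi_{ij}^2\Big).$$

**Truncation.** By (A.10) and Lemma A.1,

$$E\Big(\lambda\sum_i\pi_{ij}^2\Big)\le C\epsilon^2\min(n\rho^2,\Lambda)\le C\epsilon^2\nu.$$

The event $F_j=\{\lambda\sum_i\pi_{ij}^2\le\epsilon\nu\}\in\mathcal F$ therefore has probability at least $1-C\epsilon$. Let $L=M^{-1}\sum_jL_j$ and $L'=M^{-1}\sum_jL_j1_{F_j}$. Since $E(L_j|\mathcal F)=1$,

$$E|L-L'|=1-EL'\le C\epsilon,\qquad EL'^2\le e^{q\lambda^2/2}\{1+(e^{\epsilon\nu}-1)/M\}.$$

Thus $E|L-1|\le C\epsilon+(EL'^2-1+C\epsilon)^{1/2}$. Finally, Lemma A.1 gives $q\lambda^2\le C\epsilon^4(\nu^2/q+\nu d)$. □

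### Proof of Theorem 3.1

For (i), choose a constant $\nu$ so large that both error probabilities in Lemma A.4 are at most $\alpha$. Note that $\rho_n(d,\nu)\le\sqrt\nu\rho_n(d,1)$. If $d\ge\sqrt{\nu/n}$, the test (2.3) has the required properties. Otherwise, (A.1) shows that the alternative is empty for $K>\sqrt\nu/b$, and we never select $k$.

For (ii), use (A.9) with $M=1$, $\tau_1=\tau$ and $\rho=\rho_n(d,1)$. With $\nu=1$, the bound in Lemma A.6 is less than $\alpha$ for a small fixed $\epsilon$. A valid test selects $k$ with probability at most $\alpha$ under $\bar P_0$, and hence at most $2\alpha$ under $\bar P_1$. The same bound then holds under some $P_{1,\omega}$. By Lemma A.5, this law has the stated properties. □

### Proof of Theorem 3.2

For (i), the rule uses at most $Cn$ tests, and $e^{-\nu}=n^{-2}$. With probability at least $1-C/n$, every test covered by a hypothesis of Lemma A.4 makes the corresponding decision. We work on this event.

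If $m_{k,\tau}=0$, then $\|m_{k,[\tau]}\|\le n^{-1/2}/b$ by (A.1). Hence $k\notin\hat S(\tau)$.

Now let $d=d_k(\tau)$ and suppose that $\|m_{k,\tau}\|\ge K\rho_n(d,\log n)$. Then

$$\|m_{k,[\tau]}\|\ge(K-1/b)\rho_n(d,\log n).$$

If the component vanishes at no level, the test with $\tau'=*$ selects $k$, provided $K$ is large. Otherwise, let $u$ be a nearest level with $m_{k,u}=0$. By (A.1), $d\ge bK\sqrt{\log n/n}$. For large $K$, the distance $d'=|[\tau]-[u]|$ therefore lies in $[\sqrt{\nu/n},2d]$. It follows that $\rho_n(d',\nu)\le2\sqrt2\,\rho_n(d,\log n)$. Since $\|m_{k,[u]}\|\le n^{-1/2}/b$, the test for $([\tau],[u])$ selects $k$.

For (ii), take $\nu=\log n$ and $\rho=\rho_n(d,\nu)$. By (A.3), there is $\eta'>0$ such that $t\le n^{-\eta'}$ throughout the stated range of $d$. We can therefore choose $M\ge cn^{\eta'}$ levels in (A.9). Also $q\ge t^{-2/r}$, so $\nu^2/q+\nu d\to0$ uniformly. For a small fixed $\epsilon<\eta'$, the bound in Lemma A.6 is eventually less than $\alpha$.

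By Lemma A.5, the event that $k\in\check S(\tau_j)$ for some $j$ has probability at most $\alpha$ under $\bar P_0$. Its probability under $M^{-1}\sum_j\bar P_j$ is thus at most $2\alpha$. Hence $P_{j,\omega}\{k\in\check S(\tau_j)\}\le2\alpha$ for some $j$ and $\omega$. Lemma A.5 completes the proof. □

### Proof of Proposition 3.3

Let $\rho=\rho_n(d,1)$. By (A.3), $\rho/d\to0$, so $t\to0$ and $q\to\infty$. Lemma A.1 gives $n^2\rho^4/q\to0$.

Fix $\epsilon$ as in Lemma A.5. Use (A.9) with $M=1$, $\tau_1=\tau$, and $\rho$ replaced by $K'\rho$ for a large constant $K'$. This is allowed for large $n$, and it gives $\|m_{k,\tau}\|\ge K\rho$. The new number of cells is at least $cq$.

Given $\mathbf X$, the indicator $1\{Y\le\Phi^{-1}(\tau)\}$ has mean $\tau+\epsilon K'\rho\sum_i\omega_{i1}\varphi_i(X^k)$. Under $P_\circ$ it has mean $\tau$. The second moment calculation of Lemma A.6, now with independent uniform signs, bounds the chi-squared divergence between the two laws of the reduced data by $\exp(Cn^2\rho^4/q)-1$. This tends to zero, and the claim follows by choosing a value of $\omega$ with the smallest selection probability. □
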